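\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Prim}{\mathrm{Prim}}
\newcommand{\Harm}{\mathrm{Harm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

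\begin{document}

\title[Conditional independence of marginals of a random tensor]{Conditional independence of two overlapping marginals of a random tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a complex Gaussian tensor on four Hilbert spaces of dimensions $N_A,m,m,N_D$, with $m\ge2$. Its marginals $V_{AB}$ and $V_{AC}$ are known to be asymptotically free at large $m$. We ask whether they are independent, in the ordinary sense, given the marginal $V_A$ that they share. We show that, as $\max(N_A,N_D)\to\infty$, their total variation distance to conditional independence is $\erf\big((1-m^{-2})N_A^2/4N_D\big)+o(1)$, whatever the behavior of $m$. The threshold is thus $N_D\gg N_A^2$, however large the two matrices are. When $N_D\ge c_0N_A$, for an absolute constant $c_0$, their conditional mutual information is of order $N_A^4/N_D^2$ uniformly in $m$. Under the same assumption, with $N_A,N_D$ fixed and $m\to\infty$, we compute its limit and prove that the joint law is contiguous to the conditionally independent one. The proofs express the second moment of the likelihood ratio through a two-matrix integral with a $U(N_A,N_A)$ symmetry.
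\end{abstract}
\maketitle

\noindent{\bf Keywords:} random quantum states, random tensors, marginals, Wishart matrices, total variation, mutual information, contiguity

\section{Introduction}
This letter takes up a question left by \cite{DLN} and \cite{D}. Let $X\in\cH_A\otimes\cH_B\otimes\cH_C\otimes\cH_D$ have independent standard complex Gaussian entries, the four dimensions being $N_A,m,m,N_D$ with $m\ge2$. Up to normalization, $X$ is a uniformly random pure state. Consider its marginals
$$V_{AB}=\Tr_{CD}XX^*,\qquad V_{AC}=\Tr_{BD}XX^*,\qquad V_A=\Tr_{BCD}XX^*.$$
Dartois, Lionni and Nechita \cite{DLN} ask for the joint probability distribution of such marginals. They prove that $V_{AB}$ and $V_{AC}$ become free at large $m$, so that their limiting moments are those of independent matrices. Dartois \cite{D} keeps $m$ finite and obtains the limiting resolvent of their product from an equation of degree six. Both answers concern normalized traces. Neither tells whether the matrices themselves, with all their entries, are close to independent. One obstruction is evident: they have the same partial trace $V_A$. The question is when this is the only one.\\

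Our main result, Theorem \ref{thm:main}, answers this question. As $\max(N_A,N_D)\to\infty$, with no condition on $m\geq2$, the total variation distance between the law of $(V_{AB},V_{AC})$ and the law that makes them independent given $V_A$ is
$$\erf\Big(\frac{(1-m^{-2})N_A^2}{4N_D}\Big)+o(1).$$
Only the overlap and the environment enter the threshold. For instance, take two distinct sets of equally many qubits in a random state, sharing $s$ qubits and leaving out $r$, with $r+s\to\infty$. Their density matrices become conditionally independent exactly when $r-2s\to\infty$, even if each set holds nearly half of the system.

Two further results assume $N_D\ge c_0N_A$, where $c_0$ is an absolute constant. Theorem \ref{thm:MI} states that the Shannon mutual information of the two random matrices given $V_A$ is of order $N_A^4/N_D^2$, uniformly in $m$. Theorem \ref{thm:balanced} gives its exact limit, and the limit of the likelihood ratio, when $N_A,N_D$ are fixed and $m\to\infty$.\\

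The exact joint law of the spectra of \emph{disjoint} marginals is described in \cite{CDKW}. For overlapping subsystems, the results we know are at the level of moments \cite{DLN,D,Lancien,NP}. In total variation, the closest works compare a real $p\times p$ Wishart matrix with a Gaussian matrix. The threshold is at $p^3$ degrees of freedom \cite{BDER,JL}, with an error function profile \cite{RR}. For subsets of entries it is governed by counts of short cycles \cite{BBH}, and a cycle of length four is also what detects the dependence here. However, a Gaussian approximation of the marginal on $ABC$ would require $N_D\gg(N_Am^2)^3$. We need a method that still works when the marginals are far from Gaussian.

We use the expansion of a likelihood ratio in canonical correlations \cite{Lancaster}, in the holomorphic model of the Wishart law \cite{FK,KV}. The shared marginal then appears as a noncompact symmetry. We fix it by a matrix version of the conformal barycenter \cite{DE}. As in Aubin's improvement of the Moser--Trudinger inequality \cite{Aubin}, this centering improves a critical constant (Lemma \ref{lem:outliers}), and the gain makes the bounds uniform in $m$. Passing from an exact second moment to a limiting likelihood ratio is the idea of small subgraph conditioning \cite{Janson}.\\

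Three questions remain open: 1. Whether Theorems \ref{thm:balanced} and \ref{thm:MI} hold for every $c_0>1$. Our proof needs a large constant, and both statements fail for $N_D<N_A$. Theorem \ref{thm:main} is not affected by this gap. 2. The case $\dim\cH_B\neq\dim\cH_C$. 3. Families of more than two marginals.\\

\noindent\textbf{Organization of the paper:} Section \ref{sec:balanced} defines the two laws to be compared and treats the balanced regime, up to a second moment bound. Section \ref{sec:unbalanced} states the main theorem and proves that bound in all the regimes we need. Theorems \ref{thm:main} and \ref{thm:MI} follow from Propositions \ref{prop:uniform} and \ref{prop:limits} and from Lemma \ref{lem:quartic}.

\section{The balanced regime}\label{sec:balanced}
\subsection{Freeness and independence}
Throughout we write
$$a=N_A,\quad d=N_D,\quad y=1/m,\quad N=am,\quad \nu=dm,\quad n=dm^2 .$$
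Each of $V_{AB},V_{AC}$ is an $N\times N$ Wishart matrix with $\nu$ degrees of freedom. We view an $N\times N$ matrix $Z$ as an $a\times a$ array of $m\times m$ blocks $Z_{ij}$, and $Z^\circ$ denotes the matrix obtained by replacing each block with its traceless part.

In the balanced regime of \cite{DLN}, $m\to\infty$ and $d/a\to c$. The pair $(V_{AB}/N,V_{AC}/N)$ then converges to two free Mar\v cenko--Pastur elements. We shall compare the following two laws.

\begin{definition}
$\bP$ is the law of $(V_{AB}(X),V_{AC}(X))$. $\bQ$ is the law of $(V_{AB}(X),V_{AC}(UX))$, where $U$ is an independent Haar unitary on $\cH_B\otimes\cH_C\otimes\cH_D$. We write $I$ for the relative entropy of $\bP$ with respect to $\bQ$, and $\Lambda=\mathrm{d}\bP/\mathrm{d}\bQ$ when this density exists.
\end{definition}

The level sets of $V_A$, $V_{AB}$, $V_{AC}$ are the orbits of the unitary groups $U(BCD)$, $U(CD)$, $U(BD)$. Conditioning on one of these marginals thus amounts to averaging over the corresponding group. It follows that under $\bQ$ the two matrices keep their laws and are independent given $V_A$. Hence $I=I(V_{AB};V_{AC}\mid V_A)$. By Jensen's inequality, $I\le\log\bE_\bQ\Lambda^2$.

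If $a\le n$, then $X=V_A^{1/2}\hat X$, where $\hat X$ is independent of $V_A$ and uniform on the Stiefel manifold of $a\times n$ matrices with orthonormal rows. In these coordinates $\bP$ and $\bQ$ are products of the law of $V_A$ with two laws $\hat\bP$ and $\hat\bQ$. Here $\hat\bP$ is the law of $(V_{AB}(\hat X),V_{AC}(\hat X))$, and $\hat\bQ$ is the product of its marginal laws. In particular $\Lambda=\mathrm{d}\hat\bP/\mathrm{d}\hat\bQ$.

\begin{lemma}\label{lem:singular}
For given $d$ and $m$, $\dtv(\bP,\bQ)$ is nondecreasing in $a$. It equals $1$ when $a>d$.
\end{lemma}
\begin{proof}
Keeping only the first $a'$ values of the index of $A$ sends $\bP,\bQ$ to their analogues for $a'$. This gives the first claim, and we may now take $a=d+1\le n$. Let $\hat X'$ be an independent copy of $\hat X$. The matrices $V_{AB}(\hat X)$ and $V_{AC}(\hat X')$ come from a single tensor only if $\hat X'\in U(BD)U(CD)\hat X$. The two groups share $U(D)$, so this set has dimension at most $2dn-d^2$. The Stiefel manifold has the larger dimension $2an-a^2$, so the event has probability zero.
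\end{proof}

\begin{lemma}\label{lem:second-moment}
Suppose that a statistic $\Theta$ with values in $\mathbb{R}$ or $\mathbb{R}^{\mathbb{N}}$ converges in law to $\bP_\infty$ under $\bP$ and to $\bQ_\infty$ under $\bQ$. Suppose also that $\Lambda_\infty=\mathrm{d}\bP_\infty/\mathrm{d}\bQ_\infty$ is positive and that $\limsup\bE_\bQ\Lambda^2\le\bE_{\bQ_\infty}\Lambda_\infty^2<\infty$. Then the law of $\Lambda$ under $\bQ$ converges to that of $\Lambda_\infty$ under $\bQ_\infty$. The total variation distances and relative entropies converge, and $\bP,\bQ$ are mutually contiguous.
\end{lemma}
\begin{proof}
For bounded continuous $h$, the quantity
$$\bE_\bQ(\Lambda-h(\Theta))^2=\bE_\bQ\Lambda^2-2\bE_\bP h(\Theta)+\bE_\bQ h(\Theta)^2$$
has upper limit at most $\bE_{\bQ_\infty}(\Lambda_\infty-h)^2$, which can be made arbitrarily small. This gives the convergence in law. The other claims follow from uniform integrability and Le Cam's first lemma.
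\end{proof}

\subsection{The likelihood ratio at large $m$}
Let $M_k$ be the number of necklaces of length $k$ on $a^2$ letters. For each $k\ge2$ take $M_k$ pairs of standard real Gaussian variables with correlation $d^{1-k}$, all pairs being independent. Call $\bP_\infty$ their joint law, and $\bQ_\infty$ the law obtained by setting all correlations to zero. Since $a^{2k}/k\le M_k\le a^{2k}$, Kakutani's theorem shows that these two laws are equivalent if $d>a$ and mutually singular otherwise.

\begin{theorem}\label{thm:balanced}
There is an absolute constant $c_0$ with the following property. Fix $a,d$ and let $m\to\infty$. If $d\ge c_0a$, then $\bP$ and $\bQ$ are mutually contiguous, the law of $\Lambda$ under $\bQ$ converges to that of $\mathrm{d}\bP_\infty/\mathrm{d}\bQ_\infty$ under $\bQ_\infty$, and
\begin{equation}
I(V_{AB};V_{AC}\mid V_A)\longrightarrow-\frac12\sum_{k\ge2}M_k\log\big(1-d^{2-2k}\big).
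\end{equation}
If $d\le a$, then $\dtv(\bP,\bQ)\to1$.
\end{theorem}

This has a consequence for the quantum marginal problem. Under $\hat\bQ$ we have the Choi matrices of two independent random channels $A\to B$ and $A\to C$, each given by a Haar isometry with an environment of dimension $dm$. For fixed $d\ge c_0a$, contiguity shows that, with probability tending to one, they are the two marginals of a channel $A\to BC$ with only $d$ Kraus operators. The general bound for compatible pairs \cite{CJKKZ} is $\sqrt2\,am$.

\begin{proof}
We write $\wick{\cdot}$ for Wick ordering and use the following standard fact (compare \cite{KMS}).
\begin{itemize}
\item[(G)] For words $\omega$ in independent $m\times m$ Ginibre matrices of variance $1/m$ and their adjoints, the variables $\wick{\Tr\omega}$ converge jointly, in moments, to centered Gaussian variables. The limit of $\bE[\wick{\Tr\omega}\;\overline{\wick{\Tr\omega'}}]$ is the number of rotations taking $\omega$ to $\omega'$.
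\end{itemize}
Indeed, the rotations are the planar Wick pairings between the two traces. Moreover every nontrivial flattening of the kernel of $\wick{\Tr\omega}$ has operator norm at most $1/m$, because splitting a cycle cuts at least two indices. All contractions thus tend to zero, and \cite[Theorems 5.2.7 and 6.2.3]{NouPec} apply.

Let $G_{ie}$ be the $m\times m$ matrix $(X_{ibce}/\sqrt m)_{b,c}$. Then $(V_{AB})_{ij}=m\sum_eG_{ie}G_{je}^*$, while $(V_{AC})_{ij}$ is the transpose of $m\sum_eG_{je}^*G_{ie}$. To a necklace $(i_1j_1,\dots,i_kj_k)$ fixed by $o$ rotations we attach
\begin{align*}
f&=(od^k)^{-1/2}\sum_{e_1,\dots,e_k}\wick{\Tr\big(G_{i_1e_1}G_{j_1e_1}^*G_{i_2e_2}G_{j_2e_2}^*\cdots G_{i_ke_k}G_{j_ke_k}^*\big)},\\
f'&=(od^k)^{-1/2}\sum_{e_1,\dots,e_k}\wick{\Tr\big(G_{i_1e_k}G_{j_1e_1}^*G_{i_2e_1}G_{j_2e_2}^*\cdots G_{i_ke_{k-1}}G_{j_ke_k}^*\big)}.
\end{align*}
Wick ordering commutes with unitary transformations, so $f$ is a function of $V_{AB}$ and $f'$ of $V_{AC}$. A cyclic word occurs in both sums only when $e_1=\dots=e_k$. By (G), $f$ and $f'$ have limiting variance $1$ and correlation $d^{1-k}$, and different necklaces are orthogonal in the limit. Complex conjugation reverses the necklace in both families. After passing to real and imaginary parts, the variables with $k\ge2$ therefore converge to $\bP_\infty$ under $\bP$.

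The variables with $k=1$ are the entries of $\zeta=(V_A-n)/\sqrt n$. Let $\varphi$ be a polynomial in the variables $f$ with $k\ge2$. Then $\bE[\varphi\mid V_A]-\bE\varphi$ is a polynomial of bounded degree in $\zeta$, and by (G) it is asymptotically orthogonal to every fixed polynomial in $\zeta$. Since $\zeta$ converges in moments to a nondegenerate Gaussian vector, this difference tends to $0$ in $L^2$. Hence the two families are asymptotically independent under $\bQ$, and their limit is $\bQ_\infty$.

The case $d\le a$ now follows from $\bP_\infty\perp\bQ_\infty$. For $d\ge c_0a$ we have $\bE_{\bQ_\infty}\Lambda_\infty^2=\prod_{k\ge2}(1-d^{2-2k})^{-M_k}$. Proposition \ref{prop:limits} below supplies the bound required by Lemma \ref{lem:second-moment}.
\end{proof}

\section{The unbalanced regimes}\label{sec:unbalanced}
\subsection{Distance to independence at arbitrary $N_B=N_C=m$}
We now let $a$ and $d$ vary, while $m\geq2$ may stay fixed or grow at any speed. Recall that $\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}\mathrm{d}t$.

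\begin{theorem}\label{thm:main}
Along any sequence of dimensions with $m\ge2$ and $\max(N_A,N_D)\to\infty$,
\begin{equation}
\dtv(\bP,\bQ)=\erf\Big(\frac{(1-y^2)N_A^2}{4N_D}\Big)+o(1),\qquad y=1/m .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:MI}
There are absolute constants $c_0,C$ such that, for all $m\ge2$ and $N_D\ge c_0N_A$,
\begin{equation}
\frac1C\,\frac{N_A^4}{N_D^2}\le I(V_{AB};V_{AC}\mid V_A)\le\log\bE_\bQ\Lambda^2\le C\,\frac{N_A^4}{N_D^2}.
\end{equation}
\end{theorem}

In the regime of \cite{D}, where $N_D\sim cN_A$, the mutual information is thus of order $N_A^2/c^2$ for $c>c_0$. Per matrix entry it is of order $y^2/c^2$.

Until the proof of Theorem \ref{thm:main} we assume $d\ge c_0a$, with $c_0$ large. The letters $C,\kappa$ denote positive absolute constants, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ are the operator, Euclidean and trace norms. We set
$$\sigma^2=(1-y^2)^2\,\frac{a^4+a^2}{2d^2},$$
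which lies between $a^4/4d^2$ and $a^4/d^2$.\\

\noindent{\bf The holomorphic objects.}
Let $\cD$ be the set of $N\times N$ matrices with $\|Z\|<1$. Let $\mu$ be the probability measure on $\cD$ with density proportional to $\det(1-ZZ^*)^{\nu-2N}$, and let $\gamma$ be the Ginibre law with entries of variance $1/\nu$. We recall two facts from \cite[Chapter XIII]{FK}. First, the space $\cA$ of holomorphic functions in $L^2(\mu)$ has reproducing kernel $\det(1-ZW^*)^{-\nu}$. Second, the homogeneous polynomials of degree $j$ split into components indexed by the partitions $\lambda$ of $j$ with at most $N$ rows. These components are orthogonal for both $\mu$ and $\gamma$, and on each of them
\begin{equation}\label{eq:FK}
\bE_\gamma|p|^2=\prod_{(r,s)\in\lambda}\Big(1+\frac{s-r}\nu\Big)\;\bE_\mu|p|^2 .
\end{equation}
In particular $\bE_\mu|p|^2\le2^j\bE_\gamma|p|^2$, and for fixed $j$ the ratio of the two norms tends uniformly to $1$ as $\nu\to\infty$.

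For $Z\in\cD$ put $\psi_Z(V)=\det(1-Z)^{-\nu}\exp(-\Tr VZ(1-Z)^{-1})$. A Gaussian integration and the identity
\begin{equation}\label{eq:identity}
(1-Z)\big(1+Z(1-Z)^{-1}+W(1-W)^{-1}\big)(1-W)=1-ZW
\end{equation}
show that, for $V=V_{AB}$ or $V_{AC}$, $\bE[\psi_Z(V)\overline{\psi_W(V)}]$ is the reproducing kernel of $\cA$. The $\psi_Z$ span a dense subspace, by injectivity of the Laplace transform. Thus $\cB f(Z)=\bE[f(V)\psi_Z(V)]$ is a unitary map from the square integrable functions of $V$ onto $\cA$.

\emph{From now on, in a product of $Z$ and $W$, the matrix $Z$ acts on $AB$, the matrix $W$ acts on $AC$, and the product is taken on $ABC$.} Reading $X$ as an $am^2\times d$ matrix and using \eqref{eq:identity} again, we get
\begin{equation}\label{eq:kernel}
F(Z,W):=\bE[\psi_Z(V_{AB})\psi_W(V_{AC})]=\det(1-ZW)^{-d}=\exp\Big(d\sum_{k\ge1}\tau_k\Big),
\end{equation}
where
\begin{equation}\label{eq:tau}
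\tau_k=\frac1k\Tr(ZW)^k=\frac1k\sum_{i,j}\Tr(Z_{i_1j_1}\cdots Z_{i_kj_k})\,\Tr(W_{j_1i_2}\cdots W_{j_ki_1}).
\end{equation}
We write $F_j$ for the part of $F$ of degree $j$ in each variable, and $u_k(Z)$ for the vector of the $a^{2k}$ traces $\Tr(Z_{i_1j_1}\cdots Z_{i_kj_k})$. Through $\cB$, the conditional expectation from functions of $V_{AB}$ to functions of $V_{AC}$ becomes the operator $T$ on $\cA$ with kernel $F(Z,W^*)$. It is self-adjoint and preserves degrees.

The group $G=U(a,a)$ acts on $\cD$ by $gZ=(g_{11}Z+g_{12})(g_{21}Z+g_{22})^{-1}$, the blocks of $g$ acting on $\cH_A$. It acts unitarily on $\cA$ by $\pi(g^{-1})f(Z)=\det(g_{21}Z+g_{22})^{-\nu}f(gZ)$. On $ABC$ we have
$$1-(gW)^*(gZ)=\big((g_{21}W+g_{22})^*\big)^{-1}(1-W^*Z)(g_{21}Z+g_{22})^{-1}.$$
Since $\nu=dm$, taking determinants shows that $T$ commutes with $\pi$.

\begin{definition}
A polynomial $p$ is \emph{primary} if $p(Z)=p(Z^\circ)$. We denote by $\Prim_j$ the space of homogeneous primary polynomials of degree $j$, and we set $g_j=\Tr(T^2|_{\Prim_j})$.
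\end{definition}

The primary polynomials are those killed by the derivatives along the matrices $\xi\otimes1$. These derivatives are the lowering operators of $\pi$, so $T$ preserves $\Prim_j$ and its orthogonal complement.

\begin{proposition}\label{prop:reduction}
If $\sum_jg_j<\infty$, then $\Lambda$ exists and $\bE_\bQ\Lambda^2\le\sum_{j\ge0}g_j$.
\end{proposition}
\begin{proof}
Let $E_1,E_2$ be the averages over $U(CD)$ and $U(BD)$. Suppose that $E_1E_2$ has finite trace on the square integrable functions of $V_{AB}(\hat X)$. Then $E_2$ is Hilbert--Schmidt on this space, its kernel is a density of $\hat\bP$ with respect to $\hat\bQ$, and the trace equals $\bE_\bQ\Lambda^2$. It is therefore enough to bound this trace.

Read $X$ as an $N\times\nu$ matrix and put $\Delta_M=\sum M_{rr'}\partial_{X_{rs}}\partial_{\bar X_{r's}}$. Let $\Harm_j$ be the space of $U(CD)$-invariant polynomials of bidegree $(j,j)$ in $(X,\bar X)$ that are killed by all the $\Delta_{\xi\otimes1}$. These operators commute with $U(BCD)$, so $E_1E_2$ preserves $\Harm_j$. For the Fischer inner product, they are adjoint to the multiplications by the entries of $V_A$. By induction on the degree, every $U(CD)$-invariant polynomial thus agrees on $\{V_A=1\}$ with an element of $\bigoplus_j\Harm_j$. Polynomials are dense, and $E_1E_2$ has nonnegative eigenvalues, so passing to a quotient can only lower its trace. The trace we need is thus at most $\sum_j\Tr(E_1E_2|_{\Harm_j})$.

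For Hermitian $Z$, the weight $\psi_Z(V_{AB})$ gives the columns of $X$ the covariance $1-Z$. Hence, for $f\in\Harm_j$, Wick's formula gives $\cB f(Z)=\Delta_{1-Z}^jf/j!=\Delta_{-Z^\circ}^jf/j!$. Thus $\cB$ embeds $\Harm_j$ into $\Prim_j$, and it turns $E_1E_2$ into $T^2$.
\end{proof}

\noindent{\bf Gauge fixing.}
The full trace $\Tr T^2=\iint|F|^2\,\mathrm{d}\mu\,\mathrm{d}\mu$ is infinite, because $G$ is not compact. We restrict $Z$ to the slice $\Sigma=\{Z\in\cD:\Tr_BZ=0\}$. Let $\mu_0$ be the probability measure on $\Sigma$ with density proportional to $\det(1-ZZ^*)^{\nu-2N}$.

Let $J(Z)$ be the real determinant of the map $\xi\mapsto\xi-\frac1m\Tr_B(Z\xi^*Z)$ on $a\times a$ matrices. The second term is antilinear and symmetric, so its eigenvalues come in pairs $\pm c_r$. Hence
\begin{equation}\label{eq:J}
J=\prod_r(1-c_r^2)\in(0,1],\qquad |c_r|\le\|Z\|^2,\qquad\sum_rc_r^2=m^{-2}\|u_2(Z)\|_2^2 .
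\end{equation}

\begin{proposition}\label{prop:gauge}
For every $j_0\ge0$,
$$\bE_{\mu_0}[J]\sum_{j\ge j_0}g_j\le\sum_{j\ge j_0}\iint|F_j(Z,W)|^2\,\mathrm{d}\mu_0(Z)\,\mathrm{d}\mu(W).$$
\end{proposition}
\begin{proof}
Let $K=U(a)\times U(a)$, which preserves $\Sigma$. Up to an element of $K$, each $g\in G$ is the time one map of a flow $\dot Z=\xi-Z\xi^*Z$. Along this flow the derivative of $-\log\det(1-ZZ^*)$ is $2\re\Tr\xi^*Z$. Minimizing this proper function over an orbit shows that every orbit meets $\Sigma$. Moreover, $\re\Tr\xi^*Z$ has derivative $\re\Tr(\xi^*\xi-\xi^*Z\xi^*Z)>0$ when $\xi\ne0$. So $Z$ and $gZ$ both lie in $\Sigma$ only if $g\in K$. The map $G\times_K\Sigma\to\cD$ is therefore bijective, and its Jacobian at $(1,Z)$ is proportional to $J(Z)$. We apply this change of variables to the invariant measure $\det(1-ZZ^*)^{-2N}\mathrm{d}Z$. For a suitable Haar measure on $G$ we obtain
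\begin{equation}\label{eq:disintegration}
\bE_\mu|f|^2=\int_G\int_\Sigma|\pi(g)f(Z)|^2J(Z)\,\mathrm{d}\mu_0(Z)\,\mathrm{d}g,\qquad f\in\cA .
\end{equation}

Split $\Prim_j$ into orthogonal irreducible $K$-modules $\omega$, on each of which $T$ is a scalar $t_\omega$. Each $\omega$ is labeled by two partitions $\lambda,\lambda'$ of $j$, and is twisted by the $n$-th power of the determinant. It generates an irreducible lowest weight representation $\cA_\omega\subset\cA$, contained in degrees $\ge j$. These representations are mutually orthogonal, and $T=t_\omega$ on $\cA_\omega$. Since $n\ge2a$, they belong to the holomorphic discrete series. By Harish-Chandra's formula \cite{HC}, their formal degrees are
$$\delta_\omega=\mathrm{const}\cdot\dim\omega\prod_{r,s=1}^a(n+\lambda_r+\lambda'_s+1-r-s).$$
Thus $\delta_\omega\ge\delta_0\dim\omega$, where $\delta_0$ corresponds to the constant polynomials.

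Let $R_\omega(Z)$ be the reproducing kernel of $\cA_\omega$ on the diagonal. For $f\in\cA_\omega$, the Schur orthogonality relations read $\int_G|\pi(g)f(Z)|^2\mathrm{d}g=R_\omega(Z)\,\bE_\mu|f|^2/\delta_\omega$. By \eqref{eq:disintegration}, $\delta_\omega=\bE_{\mu_0}[R_\omega J]$. Since $R_0\ge1$ and $J\le1$, we find
$$\bE_{\mu_0}[J]\dim\omega\le\delta_0\dim\omega\le\delta_\omega\le\bE_{\mu_0}R_\omega .$$
We multiply by $t_\omega^2$ and sum over the modules of degree at least $j_0$. The sum $\sum t_\omega^2R_\omega(Z)$ is at most the diagonal kernel of $T^2$ in degrees $\ge j_0$, which is $\sum_{j\ge j_0}\int|F_j(Z,W)|^2\mathrm{d}\mu(W)$.
\end{proof}

\noindent{\bf Large singular values.}
On the slice $\tau_1=0$, so $F=e^{d\phi}$ with $\phi=\sum_{k\ge2}\tau_k$. The function $F$ is singular near the boundary of $\cD$, and we must show that the weight of $\mu$ dominates this singularity. Put $\ell(s)=-\log(1-s^2)$. Let $[Z]_r$ be the matrix obtained from $Z$ by replacing each singular value $s$ with $\min(s,r)$.

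\begin{lemma}\label{lem:outliers}
There is an absolute constant $\eta\in(0,1)$ such that, for all $\eps\in(0,\frac14]$, $Z\in\Sigma$ and $W\in\cD$,
$$2\re\big(\phi(Z,W)-\phi([Z]_\eps,[W]_\eps)\big)\le(1-\eta)\sum\nolimits'\ell(s).$$
Here $\sum'$ runs over the singular values $s>\eps$ of $Z$ and of $W$, both seen as operators on $ABC$.
\end{lemma}
\begin{proof}
Call $\Delta$ the left side. Let $s_j,t_j$ be the singular values of $Z,W$ in decreasing order. For $r\ge\eps$ write $[Z]_r=[Z]_\eps+([Z]_r-[Z]_\eps)$, and likewise for $W$. In this decomposition the ordered singular values add. We expand each $\tau_k$ and use the inequality $|\Tr M_1\cdots M_p|\le\sum_j\prod_is_j(M_i)$. With $h(x)=\sum_{k\ge2}x^k/k$, this gives
\begin{equation}\label{eq:weyl}
|\phi([Z]_r,[W]_r)-\phi([Z]_\eps,[W]_\eps)|\le\sum_{j:\,\max(s_j,t_j)>\eps}h\big(\min(s_j,r)\min(t_j,r)\big).
\end{equation}
If $s,t>\eps$ we use $2h(st)\le h(s^2)+h(t^2)$, where $h(s^2)=\ell(s)-s^2$. If $t\le\eps<s$ we use $2h(st)\le s^2/2\le\ell(s)-s^2/2$. Taking $r=1$, we get a first bound,
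\begin{equation}\label{eq:first}
\Delta\le\sum\nolimits'\big(\ell(s)-s^2/2\big).
\end{equation}

The second bound uses the slice condition. Let $\mathcal N(\delta)$ be the number of singular values of $1-ZW$ that are at most $\delta$, and let $M=10^4$. We claim that, for $\delta\le1/(4M)$,
\begin{equation}\label{eq:count}
\mathcal N(\delta)\le\tfrac38\big(\#\{j:s_j\ge1-M\delta\}+\#\{j:t_j\ge1-M\delta\}\big).
\end{equation}
Let $E$ be a subspace of dimension $\mathcal N(\delta)$ whose unit vectors satisfy $\|x-ZWx\|_2\le\delta$. For these vectors $1\geq\|Wx\|_2\ge\|ZWx\|_2\ge1-\delta$. So $Z$ has at least $\dim E$ singular values $\ge1-\delta$. Let $\Pi$ be the spectral projection of $(W^*W)^{1/2}$ on $[1-M\delta,1]$. We have $M\delta\|x-\Pi x\|_2^2\le1-\|Wx\|_2^2\le2\delta$, hence $\|x-\Pi x\|_2\le0.015$. Therefore $\Pi$ is injective on $E$, and $\re\langle\Pi x,ZW\Pi x\rangle\ge\frac23$. On the other hand, the contraction $\Pi ZW\Pi$ has trace $\Tr(Z\cdot W\Pi)=0$, because $W\Pi$ acts on $AC$ and $\Tr_BZ=0$. Computing this trace in a basis adapted to $\Pi E$ gives $0\ge\frac23\dim E-(\operatorname{rank}\Pi-\dim E)$. So $\operatorname{rank}\Pi\ge\frac53\dim E$, which proves \eqref{eq:count}.

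Let $L\le4\sum's^2$ be the total number of singular values of $Z$ and $W$ above $\frac12$. The matrix $1-[Z]_{1/2}[W]_{1/2}$ has its singular values in $[\frac34,\frac54]$. It differs from $1-ZW$ by a matrix of rank at most $L$ and norm at most $2$. Now $\re\phi=-\log|\det(1-ZW)|-\re\Tr ZW$. Interlacing of singular values, followed by \eqref{eq:count}, yields
$$\re\big(\phi(Z,W)-\phi([Z]_{1/2},[W]_{1/2})\big)\le CL+\int_0^1\min(L,\mathcal N(\delta))\frac{\mathrm{d}\delta}\delta\le C'L+\frac38\sum\nolimits'\ell(s).$$
Adding \eqref{eq:weyl} with $r=\frac12$, we obtain, with $C_1$ independent of $\eps$,
\begin{equation}\label{eq:second}
\Delta\le\sum\nolimits'\big(\tfrac34\ell(s)+C_1s^2\big).
\end{equation}
Average \eqref{eq:first} and \eqref{eq:second} with weights proportional to $2C_1$ and $1$. The terms in $s^2$ cancel, and the lemma follows with $\eta=1/(8C_1+4)$.
\end{proof}

\noindent{\bf Concentration.}
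Consider a probability measure $e^{-U(x)}\mathrm{d}x$ such that $U-\frac\theta2\|x\|_2^2$ is convex. It satisfies the Poincar\'e inequality with constant $1/\theta$, Gaussian concentration, and a logarithmic Sobolev inequality. The latter implies \cite{BG,AMS} that, for $f$ Lipschitz and centered and for $h$ $1$-Lipschitz,
\begin{equation}\label{eq:LSI}
\bE e^f\le\bE e^{\|\nabla f\|_2^2/\theta},\qquad\quad\bE e^{th^2}\le e^{2t\bE h^2}\quad(0\le t\le\theta/4).
\end{equation}

\begin{proposition}\label{prop:uniform}
We have $\sum_jg_j\le e^{C\sigma^2}$. Moreover, for every $j_0$,
$$\sum_{j\ge j_0}g_j\le Ce^{C\sigma^2}\big(4^{-j_0}+e^{-\kappa\nu}\big).$$
\end{proposition}
\begin{proof}
The constant $\eps$ will be chosen small in terms of $\eta$, and then $c_0$ large in terms of $\eps$.

\emph{Change of measure.} The measures $\mu$ and $\mu_0$ have densities proportional to $\exp(-\nu'\sum\ell(s))$. The sum is over the singular values of the $N\times N$ matrix, and $\nu'=\nu-2N\ge(1-\eta/2)\nu$. Let $\eps'=\eta\eps/12$. Let $\tilde\ell$ be the $C^1$ function that equals $\ell$ on $[0,\eps']$ and has second derivative $\eta/2$ beyond. Then $\tilde\ell\le\ell$, and for $s\ge\eps$,
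$$\tilde\ell(s)\le3\eps's+\eta s^2/4\le\eta\,\ell(s)/2 .$$
Define $\tilde\mu$ and $\tilde\mu_0$, on all matrices and on $\{\Tr_BZ=0\}$ respectively, by replacing $\ell$ with $\tilde\ell$.

A convex increasing function summed over the singular values is a convex function of the matrix. So the four measures satisfy the convexity assumption with $\theta=\eta\nu/4$. They are invariant under $Z\mapsto e^{it}Z$, hence centered. By the usual net argument, $\|Z\|$ exceeds $C\sqrt{a/d}+t$ with probability at most $e^{-\kappa\nu t^2}$. In particular
\begin{equation}\label{eq:norms}
\bE\|Z\|^{2j}\le(Ca/d)^j\qquad(j\le N),
\end{equation}
and the event $\Omega=\{\|Z\|,\|W\|\le\eps'\}$ has probability at least $1-e^{-\kappa\nu}$.

The unnormalized densities agree on $\Omega$. So the normalizing constant of $\tilde\mu_0\otimes\tilde\mu$ is between $1$ and $1+2e^{-\kappa\nu}$ times that of $\mu_0\otimes\mu$. Each singular value is repeated $m$ times on $ABC$, so Lemma \ref{lem:outliers} gives
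\begin{equation}\label{eq:domination}
|F|^2\,\mathrm{d}\mu_0\,\mathrm{d}\mu\le(1+2e^{-\kappa\nu})\,\big|e^{d\phi([Z]_\eps,[W]_\eps)}\big|^2\,\mathrm{d}\tilde\mu_0\,\mathrm{d}\tilde\mu .
\end{equation}

\emph{Two moment bounds.} We have $\sum_{ij}Z_{ij}Z_{ij}^*\le a\|Z\|^2$. So the squared Euclidean norms of all the products of $k-1$ blocks sum to at most $m(a\|Z\|^2)^{k-1}$. The entries of $u_k$ are centered under $\mu_0$. The Poincar\'e inequality and \eqref{eq:norms} give
\begin{equation}\label{eq:uk}
\bE_{\mu_0}\|u_k\|_2^2\le\frac C\nu\,k^2a^2m\,\bE_{\mu_0}(a\|Z\|^2)^{k-1}\le(Ca^2/d)^k\qquad(2\le k\le m).
\end{equation}
By Wick's formula, the covariance matrix of $u_k(W)$ under $\gamma$ has nonnegative entries, and each of its rows sums to $\bE_\gamma|\Tr W_{11}^k|^2$. Expanding $\Tr W_{11}^k$ in Schur functions, this sum equals $\nu^{-k}\sum_\lambda\prod_{(r,s)\in\lambda}(m+s-r)$, where $\lambda$ runs over the $k$ hooks. By \eqref{eq:tau} we get, for every fixed $Z$,
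\begin{equation}\label{eq:gram}
\int|\tau_k(Z,W)|^2\,\mathrm{d}\gamma(W)\le\frac1k\Big(\frac{m+k}\nu\Big)^k\|u_k(Z)\|_2^2 .
\end{equation}

\emph{The exponential moment.} Let $\tilde\bE$ be the expectation under $\tilde\mu_0\otimes\tilde\mu$. We claim that
\begin{equation}\label{eq:exp}
\tilde\bE\,\big|e^{d\phi(t[Z]_\eps,[W]_\eps)}\big|^4\le e^{C\sigma^2}\qquad(t=1,2).
\end{equation}
Put $f=4d\re\phi(t[Z]_\eps,[W]_\eps)$ and $h=\|(\partial_W\phi)(t[Z]_\eps,[W]_\eps)\|_2$. For fixed $Z$, the function $f$ is centered in $W$, by circular symmetry. The map $[\cdot]_\eps$ is the projection on a convex set, hence $1$-Lipschitz, and so $\|\nabla_Wf\|_2\le4dh$. On $\{\|Z\|,\|W\|\le\eps\}$, a second derivative of $\Tr(ZW)^k$ in unit directions is at most $4k^2m\eps^{2k-2}$. Hence $h$ is $C_2m\eps^2$-Lipschitz in $(Z,W)$, with $C_2$ independent of $\eps$. We fix $\eps$ so that $32C_2\eps^2\le\eta$. The two inequalities \eqref{eq:LSI} then give
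$$\tilde\bE e^f\le\tilde\bE e^{16d^2h^2/\theta}\le\exp\big(32\,d^2\,\tilde\bE h^2/\theta\big).$$
It remains to check that $\tilde\bE h^2\le C\nu(a/d)^4$.

Since $h\le Cm\sqrt N$, the complement of $\Omega$ contributes at most $C\nu^3e^{-\kappa\nu}\le C'\nu d^{-4}$. On $\Omega$ we have $\tilde\mu_0\otimes\tilde\mu\le\mu_0\otimes\mu$ and $h\le\sum_{k\ge2}2^k\|\partial_W\tau_k\|_2$. For $k\le m$ we use \eqref{eq:FK}, then the identity $\bE_\gamma\|\partial p\|_2^2=k\nu\,\bE_\gamma|p|^2$ for $p$ homogeneous of degree $k$, then \eqref{eq:gram} and \eqref{eq:uk}:
$$\bE_{\mu_0\otimes\mu}\|\partial_W\tau_k\|_2^2\le\nu(4/d)^k\,\bE_{\mu_0}\|u_k\|_2^2\le\nu(Ca/d)^{2k}.$$
For $k>m$ we use $\partial_W\tau_k=\Tr_B[(ZW)^{k-1}Z]$. On $\Omega$ this gives
$$\|\partial_W\tau_k\|_2^2\le m^2N\|Z\|^{2k}\|W\|^{2k-2}\le k^2\eps^{4k-8}N\|Z\|^4\|W\|^2,$$
whose expectation is at most $Ck^2\eps^{4k-8}\nu(a/d)^4$. Summing over $k$ by Minkowski's inequality proves \eqref{eq:exp}.

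\emph{Conclusion.} Note that $e^{-\kappa\nu}\le C\sigma^2$. By \eqref{eq:J}, $J\ge\exp(-\|u_2\|_2^2)$ when $\|Z\|\le\eps'$. Jensen's inequality on this event and \eqref{eq:uk} give $\bE_{\mu_0}J\ge e^{-C\sigma^2}$. By circular symmetry, the $F_j$ are orthogonal both on $\Omega$ and on its complement. With \eqref{eq:domination} and \eqref{eq:exp} we therefore have, for the measure $\mu_0\otimes\mu$,
$$\sum_j\iint|F_j|^2\le e^{C\sigma^2},\qquad\sum_j4^j\iint_\Omega|F_j|^2=\iint_\Omega|F(2Z,W)|^2\le e^{C\sigma^2}.$$
The Cauchy--Schwarz inequality also gives $\sum_j\iint_{\Omega^c}|F_j|^2\le Ce^{C\sigma^2}e^{-\kappa\nu/2}$. Proposition \ref{prop:gauge} now yields both statements.
\end{proof}

\noindent{\bf Terms of fixed degree.}
When $\sigma$ is bounded and $\nu\to\infty$, the tail estimate reduces the second moment to finitely many Gaussian integrals. We shall use the following consequence of hypercontractivity and of the second order Poincar\'e inequality \cite{Chatterjee}.
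\begin{itemize}
\item[(N)] A real polynomial of bounded degree in standard Gaussian variables is asymptotically normal if the $L^4$ norm of the operator norm of its Hessian is negligible compared with its standard deviation.
\end{itemize}

\begin{proposition}\label{prop:limits}
If $a$ and $d\ge c_0a$ are fixed and $m\to\infty$, then
$$\limsup\bE_\bQ\Lambda^2\le\prod_{k\ge2}(1-d^{2-2k})^{-M_k}.$$
If $d\to\infty$ and $\sigma\to\sigma_0\in(0,\infty)$, then $\limsup\bE_\bQ\Lambda^2\le e^{\sigma_0^2}$.
\end{proposition}
\begin{proof}
By Propositions \ref{prop:reduction} and \ref{prop:uniform} it suffices to compute $\sum_j\lim g_j$. Fix $j$. On polynomials of degree $j$, the map $\cP p(Z)=p(Z^\circ)$ is the projection on $\Prim_j$ that is orthogonal for $\gamma$. By \eqref{eq:FK} its norm for $\mu$ tends to $1$. Hence $\|\cP-\cP_\mu\|\to0$, where $\cP_\mu$ is the projection that is orthogonal for $\mu$. Since $T$ preserves $\Prim_j$ and its complement, the $L^2(\mu\otimes\mu)$ norms satisfy
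\begin{equation}\label{eq:gj}
\sqrt{g_j}=\|(\cP\otimes\cP_\mu)F_j\|=\|F_j(Z^\circ,W^\circ)\|+o(1)\,\|F_j(Z^\circ,W)\| .
\end{equation}
By \eqref{eq:FK} we may evaluate these norms under $\gamma\otimes\gamma$. By \eqref{eq:gram} and the covariance bound that precedes it,
\begin{equation}\label{eq:tauk}
\bE|d\tau_k(Z^\circ,W^\circ)|^2\le\bE|d\tau_k(Z^\circ,W)|^2\le C_k\,d^2(a/d)^{2k},
\end{equation}
with $C_k$ depending only on $k$. In both regimes this is bounded for each $k\ge2$. When $Z=Z^\circ$, $F_j$ is a fixed polynomial in $d\tau_2,\dots,d\tau_j$. By hypercontractivity, the last term of \eqref{eq:gj} tends to zero, and $\lim g_j$ is determined by the limit in law of the variables $d\tau_k(Z^\circ,W^\circ)$.

In the first regime, (G) and \eqref{eq:tau} show that $d\tau_k$ converges to $d^{1-k}\sum\zeta\zeta'$. The sum has one term for each of the $M_k$ necklaces, and all the $\zeta,\zeta'$ are independent standard complex Gaussian variables. Removing the traces of the blocks only makes errors of order $1/m$. We conclude with the identity $\bE|e^{r\zeta\zeta'}|^2=(1-r^2)^{-1}$.

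In the second regime, \eqref{eq:tauk} tends to zero for $k\ge3$. The covariance of $u_2(Z^\circ)$ is $(1-y^2)d^{-2}(1+\mathsf s)$, where $\mathsf s$ exchanges the two letters of a word. Hence $\bE|d\tau_2|^2=\sigma^2$. In standard Gaussian coordinates, the Hessian of $d\tau_2$ has norm at most $C(\|Z\|+\|W\|)^2$, which is $O(a/d)$ in $L^4$. By (N), $d\tau_2$ converges to $\sigma_0\zeta$, and $\bE|e^{\sigma_0\zeta}|^2=e^{\sigma_0^2}$.
\end{proof}

\noindent{\bf The quartic statistic.}
We now exhibit the observable that detects the dependence. For two tensors $X,X'$ put
$$w=V_{AB}(X)^\circ/\nu,\quad w'=V_{AC}(X')^\circ/\nu,\quad v=V_A(X)/n,\quad v'=V_A(X')/n .$$
The average of $\Tr(w_{ij}w_{kl})$ over $U(BCD)$ is a combination of $v_{il}v_{kj}$ and $v_{ij}v_{kl}$, whose coefficients are found by taking expectations. Subtracting it gives
$$q_{ijkl}=\Tr(w_{ij}w_{kl})-\alpha\Big(v_{il}v_{kj}-\frac{v_{ij}v_{kl}}n\Big),\qquad\alpha=\frac{m^2-1}{\nu(1-n^{-2})}\le\frac md .$$
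We define $q'$ from $w',v'$ in the same way, and set
\begin{equation}
S(X,X')=\frac d2\sum_{i,j,k,l}q_{ijkl}\,q'_{jkli}.
\end{equation}
This real polynomial is a centered version of $\frac d2\Tr_{ABC}(ww'ww')$.

\begin{lemma}\label{lem:quartic}
In {\rm(i)} and {\rm(ii)}, $X$ and $X'$ are standard Gaussian tensors, and $\hat X,\hat X'$ are kept fixed when $v'$ is modified.
\begin{enumerate}
\item[(i)] If $X,X'$ are independent, then $\bE S=0$ and $\Var S=\sigma^2(1+O(1/d))$. Replacing $v'$ with $v$ changes $S$ by $O(\sigma\sqrt{a/d})$ in $L^2$.
\item[(ii)] If $X'=X$, then $\bE S=\sigma^2(1+O(1/d))$ and $\Var S\ge\sigma^2(1-O(1/d))$. Replacing $v'$ with an independent copy changes $\bE S$ by $O(\sigma^2\sqrt{a/d})$.
\item[(iii)] Let $R^2=\max(1,\|V_{AB}(X)\|/\nu,\|V_{AC}(X')\|/\nu)$. For all $X,X'$,
$$\|\nabla^2S\|\le CR^6\big(\|w\|^2+\|w'\|^2+a/d\big).$$
\end{enumerate}
\end{lemma}
\begin{proof}
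\emph{Covariances.} The components of $q$ below the fourth Wiener chaos are invariant under $U(B)\times U(CD)$. They are thus affine functions of $V_A$, and they vanish because $\bE[q\mid V_A]=0$. Hence $q=r-\bE[r\mid V_A]$, with $r_{ijkl}=\wick{\Tr(w_{ij}w_{kl})}$. For quadratic forms $Q_i=\langle X,M_iX\rangle$, Wick's formula gives
\begin{multline*}
\bE[\wick{Q_1Q_2}\;\wick{Q_3Q_4}]=\Tr M_1M_3\Tr M_2M_4+\Tr M_1M_4\Tr M_2M_3\\+\Tr M_1M_3M_2M_4+\Tr M_1M_4M_2M_3 .
\end{multline*}
We apply it to $\Tr(w_{ij}w_{kl})=\sum_p\Tr(b_pw_{ij})\Tr(b_pw_{kl})$, where $(b_p)$ is an orthonormal basis of traceless Hermitian matrices.

For the covariance of $r$, the first two terms give $(1-y^2)d^{-2}(1+\mathsf s)$. The last two give permutation matrices multiplied by $\nu^{-3}\sum_{p,p'}\Tr(b_pb_{p'}b_pb_{p'})=O(m\nu^{-3})$. For the covariance between $r$ and $r'$ when $X'=X$, the first two terms vanish. The last two give permutation matrices multiplied by $d(m^2-1)^2\nu^{-4}=(1-y^2)^2d^{-3}$. In particular,
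$$\bE[r_{ijkl}\,r'_{jkli}]=(1-y^2)^2d^{-3}(1+\delta_{ik}\delta_{jl}).$$
Passing from $r,r'$ to $q,q'$ subtracts the covariance of $\bE[r\mid V_A]$, whose operator norm is $O(\alpha^2n^{-2})=O(d^{-4})$. This gives the two means, and the variance in (i).

\emph{The variance in} (ii). Write $w=\sum_ew^e$, and likewise $w'$ and $v$, as sums over the $d$ independent slices of $X$. The matrices $w^e,w'^e$ are centered, and $w^e,w'^e,v^e$ are pairwise uncorrelated. Let $S_0=\frac d2\sum\Tr(w^{e_1}w'^{e_2}w^{e_3}w'^{e_4})$, the sum being over distinct indices. A monomial of $S$ correlates with a term of $S_0$ only if it contains the same four slices, each with the same type. Thus $\bE SS_0=\bE S_0^2$, and
$$\Var S\ge\bE S_0^2=\sigma^2(d-1)(d-2)(d-3)/d^3 .$$

\emph{Changing $v'$.} We have $q=\mathcal L_v\hat q$, where $\hat q$ is the value of $q$ at $\sqrt n\hat X$, and $\mathcal L_v$ acts by $v^{1/2}$ or its conjugate on each of the four indices. For fixed $p$, $\|\mathcal L_v-1\|$ is $O(\sqrt{a/d})$ in $L^p$. Since $\bE[q\mid\hat X]=(\bE\mathcal L_v)\hat q$, the centered vector $\hat q$ also has a covariance of norm $O(d^{-2})$. In (i), the variables $\hat q$, $\hat q'$ and $(v,v')$ are independent. The change in $S$ therefore has second moment $O(d^2\cdot d^{-2}\cdot a^4d^{-2}\cdot a/d)$. In (ii), the tensor $\bE[q\otimes q']$ has Euclidean norm $O(a^2d^{-3})$. The change multiplies it by $(\bE\mathcal L_v)^{\otimes2}(\bE\mathcal L_v^{\otimes2})^{-1}=1+O(\sqrt{a/d})$. Finally, $\bE S$ is its pairing with a tensor of norm $da^2/2$.

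\emph{The Hessian.} Along a line of unit speed, each of the $N\times N$ matrices $Y\in\{w,w',v\otimes1,v'\otimes1\}$ satisfies
$$\|Y\|\le2R^2,\qquad\|\dot Y\|_2\le4R\nu^{-1/2},\qquad\|\ddot Y\|_1\le4/\nu .$$
Since $dm=\nu$, the second derivative of $\frac d2\Tr_{ABC}(ww'ww')$ is at most $CR^2(\|w\|+\|w'\|)^2$. Every other term of $S$ is $O(m)$ times $\Tr(YY'YY')$ or $\Tr[(\Tr_AYY')^2]$, where $Y,Y'$ are in the list and are multiplied as $N\times N$ matrices. The map $\Tr_A$ has norm at most $a$, $\sqrt a$ and $1$ for the operator, Euclidean and trace norms. These terms thus have second derivatives $O(mR^6a/\nu)=O(R^6a/d)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:MI}.}
The upper bound follows from Propositions \ref{prop:reduction} and \ref{prop:uniform}. For the lower bound, let $\mathbf X=(X,X')$ be a pair of independent Gaussian tensors. Let $\mathbf Y$ have density $\Lambda(V_{AB}(\hat X),V_{AC}(\hat X'))$ with respect to the law of $\mathbf X$. Each component of $\mathbf Y$ is a Gaussian tensor, and the relative entropy of $\mathbf Y$ is $I$. For $\mathbf Y$, the normalized marginals have law $\hat\bP$, while $v,v'$ are independent. Lemma \ref{lem:quartic} gives $\bE S(\mathbf Y)\ge\sigma^2/2$ and $\bE S(\mathbf X)=0$. Since $S$ has bounded degree, it also gives $\bE\|\nabla S(\mathbf X)\|_2^2\le C\sigma^2$.

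By Talagrand's inequality \cite{Talagrand}, there is a coupling with $\bE\|\mathbf Y-\mathbf X\|_2^2\le2I$. On the convex set $\{R\le3\}$ we have $\|\nabla^2S\|\le C$. Both $\mathbf X$ and $\mathbf Y$ lie in this set, except with probability $e^{-\kappa\nu}$. Since $|S|\le C\nu^2R^8$, the exceptional event contributes at most $\sigma^2/4$ to $\bE[S(\mathbf Y)-S(\mathbf X)]$ when $c_0$ is large. Taylor's formula now gives $\sigma^2/4\le C\sigma\sqrt I+CI$, whence $I\ge\kappa\sigma^2$.\qed\\

\noindent{\bf Proof of Theorem \ref{thm:main}.}
We no longer assume $d\ge c_0a$. Passing to a subsequence, we may suppose that $\sigma\to\sigma_0\in[0,\infty]$, and that $d$ is either bounded or tends to infinity. If $d$ is bounded, then $a\to\infty$ and Lemma \ref{lem:singular} applies. So let $d\to\infty$. If $\sigma_0<\infty$, then $d/a\to\infty$ and all the results above are available. In particular, the case $\sigma_0=0$ follows from Theorem \ref{thm:MI} and Pinsker's inequality.

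Let $0<\sigma_0<\infty$. For Gaussian tensors, $R=O(1)$ and $\|w\|,\|w'\|=O(\sqrt{a/d})$ in every $L^p$. By Lemma \ref{lem:quartic} and (N), $S$ is asymptotically normal, both for independent $X,X'$ and for $X'=X$. Part (i) of the lemma then shows that $S$ converges to $\mathcal N(0,\sigma_0^2)$ under $\bQ$. Since $\bE_\bQ\Lambda^2$ is bounded, $S$ is also tight under $\bP$. By part (ii), along a further subsequence it converges under $\bP$ to $\mathcal N(\sigma_0^2,\rho\sigma_0^2)$, for some $\rho\ge1$.

The likelihood ratio of these two normal laws has second moment
$$(\rho(2-\rho))^{-1/2}\,e^{\sigma_0^2/(2-\rho)}$$
if $\rho<2$, and infinite second moment otherwise. The inequality $\bE_\bQ\Lambda^2\ge2\bE_\bP h(S)-\bE_\bQ h(S)^2$, for bounded continuous $h$, and Proposition \ref{prop:limits} show that this second moment is at most $e^{\sigma_0^2}$. Hence $\rho=1$, and Lemma \ref{lem:second-moment} gives
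$$\dtv(\bP,\bQ)\longrightarrow\dtv\big(\mathcal N(\sigma_0^2,\sigma_0^2),\mathcal N(0,\sigma_0^2)\big)=\erf(\sigma_0/\sqrt8).$$
Here $a\to\infty$, so that $(1-y^2)a^2/4d\to\sigma_0/\sqrt8$, as required.

Finally, let $\sigma_0=\infty$. For any fixed $t$, Lemma \ref{lem:singular} bounds the distance from below by its value at $a'=\lfloor\sqrt{td}\rfloor\le a$. The previous case gives $\liminf\dtv(\bP,\bQ)\ge\erf(3t/16)$, and we let $t\to\infty$.\qed

\begin{remark}
The Gaussian laws $\bP_\infty$ and $\bQ_\infty$ of Section \ref{sec:balanced} are equivalent as soon as $N_D>N_A$. This suggests that Theorem \ref{thm:balanced} holds in that whole range, which we have not proved. The only missing ingredient is a tail estimate such as that of Proposition \ref{prop:uniform}. Our proof of it needs the typical norm of $Z$, of order $\sqrt{N_A/N_D}$, to be small.
\end{remark}

\begin{thebibliography}{CJKKZ}
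\bibitem[AMS]{AMS} S. Aida, T. Masuda, I. Shigekawa, \emph{Logarithmic Sobolev inequalities and exponential integrability}, J. Funct. Anal. 126 (1994).
\bibitem[Au]{Aubin} T. Aubin, \emph{Meilleures constantes dans le th\'eor\`eme d'inclusion de Sobolev et un th\'eor\`eme de Fredholm non lin\'eaire pour la transformation conforme de la courbure scalaire}, J. Funct. Anal. 32 (1979).
\bibitem[BBH]{BBH} M. Brennan, G. Bresler, B. Huang, \emph{De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions}, arXiv:2103.14011.
\bibitem[BDER]{BDER} S. Bubeck, J. Ding, R. Eldan, M. R\'acz, \emph{Testing for high-dimensional geometry in random graphs}, Random Structures Algorithms 49 (2016).
\bibitem[BG]{BG} S. Bobkov, F. G\"otze, \emph{Exponential integrability and transportation cost related to logarithmic Sobolev inequalities}, J. Funct. Anal. 163 (1999).
\bibitem[CDKW]{CDKW} M. Christandl, B. Doran, S. Kousidis, M. Walter, \emph{Eigenvalue distributions of reduced density matrices}, Comm. Math. Phys. 332 (2014).
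\bibitem[Ch]{Chatterjee} S. Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields 143 (2009).
\bibitem[CJKKZ]{CJKKZ} J. Chen, Z. Ji, A. Klyachko, D. Kribs, B. Zeng, \emph{Rank reduction for the local consistency problem}, arXiv:1106.3235.
\bibitem[Da]{D} S. Dartois, \emph{Asymptotic resolvents of a product of two marginals of a random tensor}, arXiv:1907.08348.
\bibitem[DE]{DE} A. Douady, C. Earle, \emph{Conformally natural extension of homeomorphisms of the circle}, Acta Math. 157 (1986).
\bibitem[DLN]{DLN} S. Dartois, L. Lionni, I. Nechita, \emph{On the joint distribution of the marginals of multipartite random quantum states}, arXiv:1808.08554.
\bibitem[FK]{FK} J. Faraut, A. Kor\'anyi, \emph{Analysis on symmetric cones}, Oxford University Press, 1994.
\bibitem[HC]{HC} Harish-Chandra, \emph{Representations of semisimple Lie groups VI}, Amer. J. Math. 78 (1956).
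\bibitem[Ja]{Janson} S. Janson, \emph{Random regular graphs: asymptotic distributions and contiguity}, Combin. Probab. Comput. 4 (1995).
\bibitem[JL]{JL} T. Jiang, D. Li, \emph{Approximation of rectangular beta-Laguerre ensembles and large deviations}, J. Theoret. Probab. 28 (2015).
\bibitem[KMS]{KMS} T. Kusalik, J. Mingo, R. Speicher, \emph{Orthogonal polynomials and fluctuations of random matrices}, J. Reine Angew. Math. 604 (2007).
\bibitem[KV]{KV} M. Kashiwara, M. Vergne, \emph{On the Segal--Shale--Weil representations and harmonic polynomials}, Invent. Math. 44 (1978).
\bibitem[La58]{Lancaster} H. O. Lancaster, \emph{The structure of bivariate distributions}, Ann. Math. Statist. 29 (1958).
\bibitem[La15]{Lancien} C. Lancien, \emph{$k$-extendibility of high-dimensional bipartite quantum states}, arXiv:1504.06459.
\bibitem[NeP]{NP} I. Nechita, S.-J. Park, \emph{Tensor free probability theory: asymptotic tensor freeness and central limit theorem}, arXiv:2504.01782.
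\bibitem[NoP]{NouPec} I. Nourdin, G. Peccati, \emph{Normal approximations with Malliavin calculus}, Cambridge University Press, 2012.
\bibitem[RR]{RR} M. R\'acz, J. Richey, \emph{A smooth transition from Wishart to GOE}, J. Theoret. Probab. 32 (2019).
\bibitem[Ta]{Talagrand} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. 6 (1996).
\end{thebibliography}
\end{document}
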